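# How Much Leak Can Instant MPC Afford? Sharp Thresholds for Spurious Equilibria in the Linear-Quadratic Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instant model predictive control (iMPC) runs a primal-dual gradient flow as a dynamic controller and lets the multipliers of the prediction model leak. We ask how large the leak can be before the loop acquires an equilibrium other than the origin. The setting is a stabilizable linear model, positive definite quadratic weights, no inequality constraints, and a sufficiently long horizon. The leak is measured by a number $\sigma$ that combines the parameters of the flow with an optimal $H_\infty$ gain. For plants of order $n$, the origin is the only equilibrium if $\sigma<\tan\frac{\pi}{4n}$, and this constant is best possible for every $n$. If the order is unrestricted and the optimal cost is at most $\kappa$ times the stage cost of the initial state, the threshold is $(\pi^2/2+o(1))/\ln\kappa$ as $\kappa\to\infty$. Below either threshold, the law on which the flow settles is stabilizing under sample and hold. Just above, there are single-input plants for which iMPC is unstable however fast the flow runs.

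## I. Introduction

Model predictive control (MPC) spends most of its effort on solving optimization problems online. Yoshida, Inoue and Hatanaka [1] avoid this by connecting the primal-dual gradient flow of the problem directly to the plant. To make this *instant* MPC dissipative, they add two parameters: a leak $\alpha$ in the multiplier dynamics and a phase lead $\beta$.

The leak changes the point at which the flow comes to rest. This point no longer satisfies the optimality conditions of the MPC problem, as Moriyasu, Kawaguchi and Kashima observe [2]. The origin remains an equilibrium of the loop, but [1] points out that its equilibrium lemma does not assert uniqueness. The stability theorems of [1], [2] imply uniqueness under a matrix inequality that requires a stable or prestabilized plant. Other recent analyses assume that the loop with the settled optimizer is contractive [3], or use a flow without leak [4].

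This letter asks how much leak is always harmless. A leaky controller plans as if a helpful disturbance could be bought at a quadratic price. That help never arrives, and the plant can stall at a state which every plan intends to leave. One might expect the tolerable leak to be a fixed multiple of the plant's robustness to hostile disturbances. We show that no fixed multiple works. For unconstrained linear-quadratic problems with long horizons, we find the best multiple exactly as a function of the order, and asymptotically as a function of the conditioning of the cost.

Section II fixes the setting. Section III states the thresholds and relates them to earlier work. Section IV evaluates some examples, and Section V lists what remains open. The proofs are in the Appendix.

*Notation:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, and $|x|_P^2=x^\top Px$. The symbol $M^*$ denotes the conjugate transpose. A matrix is Schur if its eigenvalues lie in the open unit disc.

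## II. Problem Statement

### A. Plant and Controller

The plant is $\dot x=A_cx+B_cu$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Its exact model with step $\Delta t$ is
$$A=I+\Gamma A_c,\qquad B=\Gamma B_c,\qquad \Gamma=\int_0^{\Delta t}e^{A_c\tau}d\tau .$$
The plan $z=(u_0,\dots,u_{N-1},x_1,\dots,x_N)$ has the cost
$$f(z)=\tfrac12z^\top Fz=\tfrac12\sum_{k=0}^{N-1}|u_k|_R^2+\tfrac12\sum_{k=1}^{N-1}|x_k|_Q^2+\tfrac12|x_N|_{P_f}^2 .$$
The vector $h=Hz+Vx$ stacks the residuals $Ax_k+Bu_k-x_{k+1}$, where $x_0=x$.

**Assumption 1.** The pair $(A,B)$ is stabilizable, and $Q,R,P_f\succ0$.

For $\alpha>0$ and $\beta\ge0$, the controller of [1] without inequality constraints is
$$\dot z=-Fz-(1+2\alpha\beta)H^\top(\lambda+\beta\dot\lambda),\qquad (1+\alpha\beta)\dot\lambda=-\alpha\lambda+h,\qquad u=u_0. \tag{1}$$
Its interconnection with the plant is denoted by $\Sigma_{\rm all}$.

### B. Level of the Leak

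Apply a stabilizing feedback $u_k=-\tilde Kx_k$ to $x_{k+1}=Ax_k+Bu_k+w_k$ with $x_0=0$. Let $\gamma$ be the infimum over $\tilde K$ of the $\ell^2$ gain from $w$ to $(Q^{1/2}x,R^{1/2}u)$. Define
$$\theta:=\frac{\alpha}{1+2\alpha\beta},\qquad \sigma:=\gamma\sqrt\theta .$$
We call $\sigma$ the *level* of the leak.

Let $|x|_{P_0}^2$ be the infinite-horizon optimal cost for $(A,B,Q,R)$, and let $\kappa\ge1$ be the least number with $P_0\preceq\kappa Q$. Neither $\gamma$ nor $\kappa$ depends on $\alpha$, $\beta$ or $N$.

The problem is to find the largest level below which the origin is always the only equilibrium of $\Sigma_{\rm all}$ for long horizons.

## III. Thresholds for the Leak

### A. The Settled Control Law

For frozen $x$, the rest point of (1) satisfies $\lambda=h/\alpha$ and $Fz+\theta^{-1}H^\top h=0$. Thus $z$ minimizes $f+|h|^2/(2\theta)$. This is the linear-quadratic problem for
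$$x_{k+1}=Ax_k+Bu_k+w_k,$$
in which the slack $w_k$ is a second input with weight $\theta^{-1}I$. Write its first control move as $u_0=-K_Nx$.

We use the following standard facts [5]. For a stabilizable pair and positive definite weights, the algebraic Riccati equation has exactly one positive definite solution. This solution is stabilizing, and the Riccati recursion converges to it from every positive definite terminal weight. Here the equation is
$$P=Q+A^\top ZA,\qquad Z=(Y^{-1}+BR^{-1}B^\top)^{-1},\qquad Y=(P^{-1}+\theta I)^{-1}. \tag{2}$$
Hence $K_N\to K:=R^{-1}B^\top ZA$, and $K_N=K$ for every $N$ if $P_f=P$. Since $w=0$ is admissible, $P\preceq P_0$.

The plant receives $u_0$ but not $w_0$. The relevant closed-loop matrix is therefore $A_K:=A-BK$, which satisfies
$$A_K=Y^{-1}ZA,\qquad P=Q+K^\top RK+A_K^\top YA_K. \tag{3}$$

### B. Equilibrium Analysis

**Lemma 1.** Let Assumption 1 hold.

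(a) Suppose that $A_K$ is Schur. Then, for all large $N$, the matrix $A-BK_N$ is Schur and the origin is the only equilibrium of $\Sigma_{\rm all}$. If $P_f=P$, this holds for every $N$.

(b) Suppose that $\det(I-A_K)<0$, and let $N$ be large. Then $\Sigma_{\rm all}$ has a positive real eigenvalue, also after any rescaling of the speed of (1). Multiplying $f$ by a suitable factor in $(0,1)$, which lowers $\sigma$ and preserves $\kappa$, produces a line of equilibria.

(c) In case (b), suppose also that $m=1$ and $A_c$ is Hurwitz. If the bounds $|u_k|\le1$ are imposed through the multiplier dynamics of [1], the loop has a nonzero equilibrium.

*Proof.* See Appendix A.

### C. Guaranteed Levels and Their Sharpness

The first step turns an unstable eigenvalue of $A_K$ into a set of matrix inequalities.

**Lemma 2.** Let Assumption 1 hold and put $\varphi=\arctan\sigma$. If $A_K$ is not Schur, there exist a complex matrix $M$ and real symmetric matrices $E,X$, all $n\times n$, such that $M-E^2$ is singular and
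$$0\prec E^2\preceq X\preceq(\sin^2\varphi)I,\qquad MX+XM^*\succeq E^2, \tag{4}$$
$$M+M^*\succeq E^2,\qquad M+M^*\succeq\kappa^{-1}I. \tag{5}$$

*Proof.* See Appendix B.

Singularity of $M-E^2$ forces a certain unit vector to turn through a right angle. Each state dimension can contribute at most $2\varphi$ to this turn, which gives the first threshold.

**Theorem 1.** Under Assumption 1, if
$$\sigma<\tan\frac{\pi}{4n},$$
then $A_K$ is Schur, and the conclusions of Lemma 1(a) hold.

*Proof.* See Appendix C.

Counting time scales instead of dimensions gives a threshold that does not involve $n$.

**Theorem 2.** For each $\varepsilon\in(0,1)$ there is a number $\kappa_\varepsilon>1$, depending only on $\varepsilon$, with the following property. If Assumption 1 holds, $\bar\kappa\ge\max\{\kappa,\kappa_\varepsilon\}$, and
$$\sigma\le(1-\varepsilon)\frac{\pi^2}{2\ln\bar\kappa},$$
then $A_K$ is Schur, and the conclusions of Lemma 1(a) hold.

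*Proof.* See Appendix D.

Neither constant can be increased, and open-loop stability helps by at most one order.

**Theorem 3.** Fix $\alpha>0$, $\beta\ge0$ and $\Delta t>0$. Each of the following requirements is met by a single-input plant and weights that satisfy Assumption 1 and $\det(I-A_K)<0$.

(i) For given $n\ge1$ and $c>\tan\frac\pi{4n}$: the order is $n$ and $\sigma<c$.

(ii) For the same $n$ and $c$: the order is $n+1$, $A_c$ is Hurwitz, and $\sigma<c$.

(iii) For given $\varepsilon>0$ and any sufficiently large $\bar\kappa$: $\kappa\le\bar\kappa$ and $\sigma\le(1+\varepsilon)\pi^2/(2\ln\bar\kappa)$.

*Proof.* See Appendix E.

We now compare these statements with earlier work. Equation (2) is the Riccati equation of risk-seeking control, due to Jacobson [6] and developed by Whittle [7]. Replacing $\theta$ by $-\theta$ gives risk-averse control, whose breakdown at $\sigma=1$ is the known link with $H_\infty$ control [8]. It is also known that risk-seeking gains can fail to stabilize. We know of no earlier sharp bound for this failure in terms of $\gamma$. Theorems 1 and 3 show that the two thresholds agree only for $n=1$.

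The direct Lyapunov argument is much weaker. Testing the gain $\gamma$ with an impulse gives $P_0\preceq\gamma^2I$, so $P-Y\preceq\theta P^2\preceq\sigma^2\kappa Q$. By (3), $Y$ is then a Lyapunov matrix for $A_K$ when $\sigma<\kappa^{-1/2}$. Theorem 2 replaces this power by a logarithm.

Several ideas in the proofs are borrowed. The one-step estimate in Appendix C is the balanced truncation bound of Enns [9] and Glover [10], applied to a normalized factorization as by Meyer [11]. Adding angles instead of distances follows Vinnicombe's treatment of the $\nu$-gap [12]. The square-root factorization in Appendix D is Landau's device [13]. The extremal plants were suggested by the $\pi/2$ area threshold for Zakharov–Shabat systems [14].

**Remark 1 (Choice of $\beta$).** Since $\theta<1/(2\beta)$, Theorem 1 applies for every $\alpha>0$ as soon as
$$\beta\ge\tfrac12\gamma^2\cot^2\frac\pi{4n}.$$
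For large $n$ this bound is about $8n^2\gamma^2/\pi^2$.

**Remark 2 (Scope).** Theorems 1 and 2 give uniqueness of the equilibrium of $\Sigma_{\rm all}$, and stability when the settled law is applied through a hold of length $\Delta t$. They do not assert stability of the continuous interconnection $\Sigma_{\rm all}$. The instability in Lemma 1(b) does concern $\Sigma_{\rm all}$ itself.

## IV. Numerical Illustration

The values below come from closed formulas, not from simulation. The threshold of Theorem 1 equals $1$, $0.414$, $0.268$ and $0.079$ for $n=1,2,3$ and $10$.

For $n=2$, the family in Appendix E is specified by $D=\operatorname{diag}(a_1,a_2)$ and a matrix $W$ whose diagonal entries equal $\bar w$. By (11), failure begins when
$$(1-\det W)(1-\det WD)=\operatorname{tr}W\,\operatorname{tr}WD .$$
The level is bounded by $\lambda_{\max}(WD)$, up to an arbitrarily small perturbation.

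| $(a_1,a_2)$ | critical $\bar w$ | $\lambda_{\max}(WD)$ |
|---|---|---|
| $(2,\ 1.1)$ | $0.356$ | $0.935$ |
| $(1.1,\ 1.001)$ | $0.407$ | $0.516$ |
| $(1.01,\ 1.000001)$ | $0.413$ | $0.424$ |

The first row already fails below the scalar threshold $1$. The last column approaches $\tan(\pi/8)=0.414$ as the two time scales become slow and separate.

A particular design can tolerate much more than the worst case. The DC motor of [1] has $\|A\|<1$ and $Q=qI$. With $p=\|P\|$, equation (2) gives $p<q+p/(1+\theta p)$, so $P-Y\prec Q$. By (3), $A_K$ is Schur for every leak in that example.

## V. Concluding Remarks

The leak in iMPC makes the planner optimistic. For unconstrained linear-quadratic problems with long horizons, the level of optimism below which spurious equilibria never occur is exactly $\tan\frac{\pi}{4n}$ in order $n$. Over all orders it is asymptotically $\pi^2/(2\ln\kappa)$. The same thresholds apply to any such MPC scheme that enforces its model by a quadratic penalty.

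For Hurwitz plants of order $n\ge2$, we have located the threshold only between $\tan\frac\pi{4n}$ and $\tan\frac\pi{4n-4}$. Guarantees with active inequality constraints or nonquadratic costs remain open.

## Appendix

### A. Proof of Lemma 1

At an equilibrium, $(z,\lambda)$ is a linear function of $x$ and $u=-K_Nx$. Moreover,
$$I-A+BK_N=\Gamma(B_cK_N-A_c). \tag{6}$$

(a) The matrix $A-BK_N$ is Schur for the stated values of $N$, because $K_N\to K$ or $K_N=K$. By (6), $A_cx+B_cu=0$ then forces $x=0$.

(b) For large $N$ the determinant of (6) is negative, so $\Gamma$ is nonsingular. A real eigenvalue of $A_c$ gives a positive eigenvalue of $\Gamma$, and the others come in conjugate pairs. Hence $\det\Gamma>0$ and $\det(B_cK_N-A_c)<0$.

Let $\mathcal A$ be the system matrix of $\Sigma_{\rm all}$. Eliminating $\dot\lambda$ from the first equation of (1) is a row operation of determinant one. Two Schur complements then give
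$$\det(-\mathcal A)=\Big(\frac{\alpha}{1+\alpha\beta}\Big)^{nN}\det(F+\theta^{-1}H^\top H)\,\det(B_cK_N-A_c)<0 .$$
Thus $\det(sI-\mathcal A)$ has a positive root. Rescaling the speed of (1) multiplies $\det(-\mathcal A)$ by a positive number.

Multiplying $f$ by $s>0$ has the same effect on $K_N$ and $\sigma$ as replacing $\theta$ by $s\theta$. As $s\to0$, the gain $K_N$ tends to that of conventional MPC. For large $N$ that gain is stabilizing, so the determinant of (6) becomes positive. It therefore vanishes at some $s\in(0,1)$, where $A_c-B_cK_N$ has a nontrivial kernel.

(c) With the bounds, the rest points of the controller are the KKT points for minimizing $f+|h|^2/(2\theta)$ subject to $|u_k|\le1$. Let $\mathcal U(\bar u)$ be the first move of the minimizer at the steady state $x=(I-A)^{-1}B\bar u$. The map $\mathcal U$ is continuous and $\mathcal U(1)\le1$. Near zero it is linear, with slope
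$$-K_N(I-A)^{-1}B=1-\frac{\det(I-A+BK_N)}{\det(I-A)}>1 .$$
Hence it has a fixed point in $(0,1]$. ∎

### B. Proof of Lemma 2

We follow the optimal plan from a point $y_0$ at which the slack is about to act. For $k\ge0$ put
$$p_k=Yy_k,\qquad x_{k+1}=P^{-1}p_k,\qquad u_{k+1}=-Kx_{k+1},\qquad y_{k+1}=A_Kx_{k+1}.$$
By (2) and (3),
$$|y_k|_Y^2=\theta|p_k|^2+|x_{k+1}|_P^2=\theta|p_k|^2+|x_{k+1}|_Q^2+|u_{k+1}|_R^2+|y_{k+1}|_Y^2. \tag{7}$$

Set $T=Y^{1/2}A_KP^{-1}Y^{1/2}$ and $E=(\theta Y)^{1/2}$. Then $Y^{1/2}y_{k+1}=TY^{1/2}y_k$ and $\theta|p_k|^2=|EY^{1/2}y_k|^2$. Since $P\preceq\kappa Q$, identity (7) gives
$$I-T^\top T\succeq E^2,\qquad I-T^\top T\succeq\kappa^{-1}I. \tag{8}$$
In particular, all the sequences decay geometrically. Define $X=\sum_{k\ge0}(T^\top)^kE^2T^k$, so that $X-T^\top XT=E^2$.

To bound $X$, let
$$J_p=\sum_{k\ge0}|p_k|^2,\qquad J=\sum_{k\ge1}\big(|x_k|_Q^2+|u_k|_R^2\big).$$
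Summing (7) gives $\theta J_p+J=|y_0|_Y^2$. For $k\ge1$, (3) gives $p_k=ZAx_k$, and hence
$$p_{k-1}=Qx_k+A^\top p_k,\qquad Ru_k=-B^\top p_k .$$

Take a stabilizing $\tilde K$ with $\ell^2$ gain $\tilde\gamma$, and drive its loop with $p$:
$$\tilde x_0=0,\qquad \tilde u_k=-\tilde K\tilde x_k,\qquad \tilde x_{k+1}=A\tilde x_k+B\tilde u_k+p_k .$$
Summation by parts and the Cauchy–Schwarz inequality yield
$$J_p=\sum_{k\ge0}p_k^\top(\tilde x_{k+1}-A\tilde x_k-B\tilde u_k)=\sum_{k\ge1}\big(x_k^\top Q\tilde x_k+u_k^\top R\tilde u_k\big)\le\tilde\gamma\sqrt{JJ_p}.$$
Taking the infimum over $\tilde K$ gives $\theta J_p\le\sigma^2J$, and therefore $\theta J_p\le\sin^2\varphi\,|y_0|_Y^2$. This says that $X\preceq(\sin^2\varphi)I$.

Since $I-E^2=Y^{1/2}P^{-1}Y^{1/2}$, the matrix $A_K$ is similar to $T(I-E^2)^{-1}$. Let $\omega$ be an eigenvalue of $A_K$ with $|\omega|\ge1$, and put $L=I-T/\omega$. Then $L-E^2$ is singular. For every real symmetric $S\succeq0$,
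$$SL+L^*S=S-|\omega|^{-2}T^\top ST+L^*SL\succeq S-T^\top ST .$$
Take $M=L^*$. The choice $S=X$ completes (4), and the choice $S=I$ with (8) gives (5). ∎

### C. Proof of Theorem 1

Suppose that $A_K$ is not Schur, and take $M,E,X$ from Lemma 2. Choose $v\ne0$ with $Mv=E^2v$, scaled so that $\eta:=Ev$ is a unit vector. Then $Mv=E\eta$. Define
$$C=\begin{bmatrix}-E\\(M+M^*-E^2)^{1/2}\end{bmatrix},\qquad g(y)=\begin{bmatrix}\eta\\0\end{bmatrix}+Cy .$$
We have $C^*C=M+M^*$ and
$$|g(y)|^2=1+2\operatorname{Re}y^*(My-E\eta). \tag{9}$$
Thus $g(0)$ and $g(v)$ are unit vectors. They are orthogonal, because the upper block of $g(v)$ vanishes. We join them by $n$ short arcs on the unit sphere of $\mathbb C^{2n}$, regarded as a real space.

Fix an orthonormal eigenbasis of $X$, with eigenvalues $\chi_1,\dots,\chi_n$. Let $\mathcal P_k$ be the orthogonal projection onto the span of the first $k$ basis vectors. Since $M+M^*\succ0$, there is a unique $v_k$ in this span with
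$$\mathcal P_k(Mv_k-E\eta)=0 .$$
Then $v_0=0$ and $v_n=v$, and $|g(v_k)|=1$ by (9).

Fix $k\ge1$. The vector $r=\mathcal P_k(E\eta-Mv_{k-1})$ is a multiple of the $k$th basis vector, so $v_{k-1}^*r=0$. From $\mathcal P_kM(v_k-v_{k-1})=r$ we obtain
$$|g(v_k)-g(v_{k-1})|^2=2\operatorname{Re}v_k^*r .$$

Next put $y=X^{-1}(v_k+v_{k-1})$. Then $\mathcal P_ky=y$ and $\mathcal P_kMXy=2\mathcal P_kE\eta-r$. By (4),
$$|Ey|^2\le2\operatorname{Re}y^*MXy=4\operatorname{Re}y^*E\eta-2\chi_k^{-1}\operatorname{Re}v_k^*r .$$
Consequently,
$$|g(v_k)-g(v_{k-1})|^2\le\chi_k\big(4|Ey|-|Ey|^2\big)\le4\chi_k\le4\sin^2\varphi .$$

A chord of length at most $2\sin\varphi$ subtends an angle of at most $2\varphi$. The triangle inequality on the sphere gives $\pi/2\le2n\varphi$, that is, $\sigma\ge\tan\frac\pi{4n}$. ∎

### D. Proof of Theorem 2

Suppose that $A_K$ is not Schur, and keep $M,E,X,C,g,v,\eta$ from Appendix C. Note that $E^2\preceq X\preceq\sigma^2I$. For $t\ge0$ define
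$$v(t)=(M+tI)^{-1}E\eta,\qquad G(t)=\big(g(v(t)),\ \sqrt{2t}\,v(t)\big).$$
By (9), $G(t)$ is a unit vector. The endpoints $G(0)=(g(v),0)$ and $G(\infty)=(g(0),0)$ are orthogonal.

With $y=X^{-1}v(t)$, inequality (4) gives
$$2t\,v(t)^*X^{-1}v(t)\le2\operatorname{Re}y^*E\eta-|Ey|^2\le1 .$$
Therefore
$$\sqrt{2t}\,|v(t)|\le\sigma. \tag{10}$$

*The two ends.* First,
$$|G(1)-G(\infty)|^2=2\operatorname{Re}v(1)^*E\eta\le\sqrt2\,\sigma^2 .$$
Next let $t=1/\bar\kappa$ and $d=v-v(t)$, so that $Md=tv(t)$. By (5), $|d|\le\sqrt{\bar\kappa}\,|Cd|$. Together with (10), this gives
$$|Cd|^2=2t\operatorname{Re}d^*v(t)\le\sqrt2\,\sigma|Cd| .$$
Hence $|G(0)-G(1/\bar\kappa)|^2\le3\sigma^2$. Both end chords are thus at most $2\sigma$.

*The middle.* Let $0<t_1<t_2$. By the Paley–Wiener theorem, there is $\psi\in L^2(0,\infty)$ with Laplace transform
$$\Big(\frac{t_2-t_1}{(s+t_1)(s+t_2)}\Big)^{1/2}.$$
Its convolution square is $e^{-t_1\tau}-e^{-t_2\tau}$. With $\Psi=\int_0^\infty\psi(\tau)e^{-M\tau}d\tau$, we get
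$$g(v(t_1))-g(v(t_2))=C\Psi\,\Psi E\eta .$$
The identity $C^*C=M+M^*$ and (4) imply
$$\int_0^\infty e^{-M^*\tau}C^*Ce^{-M\tau}d\tau=I,\qquad \int_0^\infty e^{-M\tau}E^2e^{-M^*\tau}d\tau\preceq X .$$
By Cauchy–Schwarz, $\|C\Psi\|\le\|\psi\|_{L^2}$ and $\|\Psi E\|\le\sigma\|\psi\|_{L^2}$. Plancherel's theorem, with the integral split at $t_1$ and $t_2$, gives
$$\|\psi\|_{L^2}^2=\frac1\pi\int_0^\infty\frac{(t_2-t_1)\,d\nu}{\sqrt{(\nu^2+t_1^2)(\nu^2+t_2^2)}}\le\frac{2+\ln(t_2/t_1)}\pi .$$
Using (10) for the last block of $G$, we conclude that
$$|G(t_1)-G(t_2)|\le\sigma\Big(\frac1\pi\ln\frac{t_2}{t_1}+3\Big).$$

*Summing the angles.* Divide $[1/\bar\kappa,1]$ into $\ell=\lceil\sqrt{\ln\bar\kappa}\,\rceil$ intervals of equal ratio, and put $\bar\sigma=(1-\varepsilon)\pi^2/(2\ln\bar\kappa)$. For large $\bar\kappa$, the triangle inequality on the sphere gives
$$\frac\pi2\le4\arcsin\bar\sigma+2\ell\arcsin\Big[\frac{\bar\sigma}2\Big(\frac{\ln\bar\kappa}{\pi\ell}+3\Big)\Big].$$
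The right side depends only on $\varepsilon$ and $\bar\kappa$, and it tends to $(1-\varepsilon)\pi/2$ as $\bar\kappa\to\infty$. This is a contradiction for all $\bar\kappa$ beyond some $\kappa_\varepsilon$. ∎

### E. Proof of Theorem 3

*Step 1: Reduction to a scalar slack.* Let the slack enter as $\Omega^{1/2}w$ with unit weight, where $\Omega\succeq0$. Then $\Omega$ replaces $\theta I$ in (2), and $\sigma$ is the optimal gain from this $w$. If $\Omega\succ0$, the substitution $x=(\Omega/\theta)^{1/2}x'$ restores $\theta I$. It preserves $\sigma$, $\kappa$ and the spectra of $A$ and $A_K$.

A stabilizing Riccati solution with positive definite input Hessian depends continuously on the data, and so does its gain. This follows from the implicit function theorem, since the linearized equation is the Stein equation of a Schur matrix. The $\ell^2$ gain of a fixed stabilizing feedback is also continuous, and $\kappa$ does not depend on $\Omega$. We may therefore work with $\Omega=ee^\top$ for a vector $e$, and add a small multiple of $I$ at the end.

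Every model matrix $A$ below has positive eigenvalues. It is thus the exact model of the real plant $A_c=\Delta t^{-1}\log A$, $B_c=\Gamma^{-1}B$.

*Step 2: A solvable family.* Let $D=\operatorname{diag}(a_1,\dots,a_n)$ with distinct $a_j>1$, and let $e$ have nonzero entries. The equation
$$DWD-W=ee^\top$$
has the solution $W=\sum_{k\ge1}D^{-k}ee^\top D^{-k}\succ0$. By the Sherman–Morrison formula,
$$DW^{-1}D-W^{-1}=bb^\top,\qquad b=\frac{DW^{-1}e}{\sqrt{1+e^\top W^{-1}e}} .$$
The diagonal of this identity shows that every $b_j\neq0$, so $(D,b)$ is controllable. For $\rho>1$ set
$$A=D/\rho,\qquad B=b,\qquad R=1,\qquad P=(W+W^{-1})^{-1},\qquad Q=(1-\rho^{-2})P .$$
Then $Z^{-1}=P^{-1}+ee^\top+bb^\top=DP^{-1}D$, so $P$ solves (2).

By (3), $A_K=S/\rho$, where $S=(P^{-1}+ee^\top)D^{-1}P$ does not depend on $\rho$. Since $PSP^{-1}=D^{-1}+Pee^\top D^{-1}$, the sign of $\det(I-A_K)$ is that of
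$$\Phi(\rho):=\frac{\det(\rho I-S)}{\det(\rho I-D^{-1})}=1-\sum_j\frac{e_j(Pe)_j}{\rho a_j-1}.$$

To evaluate $\Phi(1)$, put $\Lambda=D-I$. Direct multiplication gives
$$W(I-S)P^{-1}D=\Lambda-W\Lambda WD,$$
$$(I+iW)\Lambda(I+iWD)=\Lambda-W\Lambda WD+i\,ee^\top .$$
Adding $i\,ee^\top$ to a real matrix changes only the imaginary part of its determinant. Also $WP^{-1}=I+W^2$. Hence
$$\Phi(1)=\frac{\operatorname{Re}[\det(I+iW)\det(I+iWD)]}{\det(I+W^2)}=\frac{|\det(I+iWD)|}{|\det(I+iW)|}\cos\Theta, \tag{11}$$
where
$$\Theta=\sum_j\arctan\lambda_j(W)+\sum_j\arctan\lambda_j(WD).$$
The factor in front of $\cos\Theta$ is at least one, because $W^{1/2}DW^{1/2}\succeq W$.

We also need a quantitative bound for $\rho>1$. We have $P\preceq W$ and
$$P-D^{-1}PD^{-1}=P-Z\succeq P-Y=\frac{Pee^\top P}{1+e^\top Pe}.$$
Taking diagonal entries and using $e_j^2=W_{jj}(a_j^2-1)$ gives
$$|e_j(Pe)_j|\le\sqrt{1+e^\top Pe}\;W_{jj}\,(a_j^2-1)/a_j .$$
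Suppose that $\|D\|\le2$ and $\|W\|\le1$. Then $|e|^2\le4$ and $P\preceq I/2$, so
$$|\Phi(\rho)-\Phi(1)|\le(\rho-1)\sum_j\frac{a_j|e_j(Pe)_j|}{(a_j-1)^2}\le\frac{6(\rho-1)\operatorname{tr}W}{\min_j(a_j-1)} . \tag{12}$$

*Step 3: Bounds on $\sigma$ and $\kappa$.* Take $\mu>\lambda_{\max}(WD)$. Then $U:=W^{-1}-DWD/\mu^2\succ0$. Define $\Pi\succ0$ by
$$\Pi^{-1}=U+ee^\top/\mu^2=W^{-1}-W/\mu^2 .$$
It satisfies $U+bb^\top=D\Pi^{-1}D$ and $\Pi\succeq W\succeq P$.

Maximizing over $w$ and completing the square in $u$ give
$$|Ax+bu+ew|_\Pi^2-\mu^2w^2+u^2\le|Ax+bu|_{U^{-1}}^2+u^2=\rho^{-2}|x|_\Pi^2+c_0(u+K_\mu x)^2,$$
where $c_0=1+b^\top U^{-1}b$ and $K_\mu=b^\top(U+bb^\top)^{-1}A$. Since $Q\preceq(1-\rho^{-2})\Pi$,
$$|Ax+bu+ew|_\Pi^2+|x|_Q^2+u^2\le|x|_\Pi^2+\mu^2w^2+c_0(u+K_\mu x)^2. \tag{13}$$
Thus $K_\mu$ is stabilizing, its $\ell^2$ gain is at most $\mu$, and $P_0\preceq\Pi$. Both $\Pi$ and $Q$ are functions of $W$, so
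$$\sigma\le\mu,\qquad \kappa\le\frac{1+\|W\|^2}{(1-\|W\|^2/\mu^2)(1-\rho^{-2})}. \tag{14}$$

*Step 4: Proof of (i).* For $\delta\in(0,1)$ and $\xi,\bar w>0$, choose
$$d_j=\delta\exp(-2\xi j),\qquad a_j=\frac{1+d_j}{1-d_j},\qquad e_j=\sqrt{\bar w(a_j^2-1)} .$$
Then
$$W_{jk}=\frac{e_je_k}{a_ja_k-1}=\frac{\bar w}{\cosh\xi(j-k)},$$
which does not depend on $\delta$.

Pick $\bar w$ and $\mu$ with $\tan\frac\pi{4n}<\bar w<\mu<c$ and $2n\arctan\bar w<\pi$. We have $W\to\bar wI$ as $\xi\to\infty$, and $D\to I$ as $\delta\to0$. For a large fixed $\xi$ and all small $\delta$, it follows that $\Theta\in(\pi/2,\pi)$ and $\lambda_{\max}(WD)<\mu$. By (11), $\Phi(\rho)<0$ for $\rho$ close to $1$. By (14), $\sigma<c$.

*Step 5: Proof of (ii).* Take the data of Step 4, with their gain $K$, and add a scalar state $y$:
$$x^+=Ax+by+ew,\qquad y^+=l_1^\top x+l_2y+u-(Ke)w .$$
By controllability, $(l_1,l_2)$ can be chosen to place all open-loop eigenvalues in $(0,1)$. The corresponding $A_c$ is Hurwitz. Use the state weight $\operatorname{diag}(Q,1)$ and, for the moment, the input weight zero.

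The planned values $y_1,y_2,\dots$ are then free. The optimal cost is $|x|_Q^2+y^2+|Ax+by|_Y^2$, and the optimal plan has $y_1=-K(Ax+by+ew_0)$. Therefore its first move satisfies
$$l_1^\top x+l_2y+u=-K(Ax+by).$$
Without the slack, the closed-loop matrix is $\begin{bmatrix}I\\-K\end{bmatrix}\begin{bmatrix}A&b\end{bmatrix}$. Its eigenvalues are those of $A-bK$ together with $0$, so the determinant in the theorem remains negative.

To bound the level, use the same feedback with $K_\mu$ in place of $K$. It is stabilizing and gives $y^++K_\mu x^+=(K_\mu-K)e\,w$. Summing (13), with $y$ in place of $u$, yields
$$\sigma^2\le\mu^2+c_0\big((K_\mu-K)e\big)^2 .$$
As $\delta\to0$ with $W$ and $\mu$ fixed, $e$ and $b$ tend to zero, while $c_0$, $K$ and $K_\mu$ stay bounded uniformly in $\rho>1$. Hence $\sigma<c$ for small $\delta$.

Finally, the state weight is positive definite, so the Riccati solution is stabilizing and its input Hessian is positive definite. By the continuity in Step 1, the input weight can be raised to a small positive number.

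*Step 6: Proof of (iii).* In the parametrization of Step 4, fix $\delta=\xi\in(0,1/3)$, take $\bar w=(1+\xi)\pi/(4n)$, and let $n\to\infty$. Then
$$\|D\|\le\frac{1+\xi}{1-\xi}\le2,\qquad \|W\|\le\bar w\sum_{k\in\mathbb Z}\frac1{\cosh\xi k}\le\bar w\Big(1+\frac\pi\xi\Big)\to0 .$$
Moreover, $\operatorname{tr}W=(1+\xi)\pi/4$ and $\operatorname{tr}WD=\operatorname{tr}W+O(1/n)$, because $\sum_j(a_j-1)$ is bounded. Thus $\Theta\to(1+\xi)\pi/2$.

By (11), $\Phi(1)$ is eventually below a negative constant that depends only on $\xi$. Since $a_j-1\ge2d_n$, inequality (12) shows that $\Phi(\rho)<0$ for $\rho=1+c_\xi d_n$, where $c_\xi>0$ is independent of $n$.

Now put
$$\mu=\frac{(1+\xi)^2}{1-\xi}\,\bar w\Big(1+\frac\pi\xi\Big)\ge(1+\xi)\|D\|\,\|W\| .$$
By (14), $\sigma\le\mu$ and $\kappa\le\kappa_n:=C_\xi\exp(2\xi n)$, with $C_\xi$ independent of $n$. Given a large $\bar\kappa$, choose $n$ with $\kappa_n\le\bar\kappa<\kappa_{n+1}$. Then, as $\bar\kappa\to\infty$,
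$$\mu\ln\bar\kappa\longrightarrow\frac{(1+\xi)^3}{1-\xi}\cdot\frac{\pi(\pi+\xi)}2 .$$
For small $\xi$ this limit is less than $(1+\varepsilon)\pi^2/2$. ∎
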